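# Semi-parametric multinomial logistic regression for point patterns with any number of types

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multinomial conditional composite likelihood estimator for multivariate point patterns is known to be asymptotically normal for a fixed number of abundant types. We allow any number of types, with arbitrary expected counts. The covariate dimension is fixed, the covariates, slopes and normalized background intensity are bounded, and the usual moment, mixing and non-degeneracy conditions hold uniformly.

Let $N$ be the expected number of points and $D$ the number of types one would expect to observe under a Poisson model. Let $M$ be the smallest of the window volume and the expected counts of the types being compared. A contrast between a bounded number of types is asymptotically normal, with the sandwich variance, if $M\to\infty$ and $D\sqrt M/N\to0$. This holds even when the likelihood has no maximizer, and it places no limit on the number of types if all are abundant.

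The second condition is sharp. For every sequence of expected counts that violates it, with two compared types of bounded intensity, there is a Poisson model in which the conclusion fails. Down-weighting rare types removes the condition, provided that types with many more than $\sqrt M$ expected points hold a non-vanishing share of the points. No precision is lost asymptotically if this share tends to one. On regular windows, a block multiplier bootstrap is consistent for both estimators.

*Keywords:* Asymptotic normality, conditional likelihood, incidental parameters, multivariate point process, rare types, semi-parametric.

## 1 Introduction

Point patterns with many types usually contain a few common types and a long list of rare ones. A rain forest plot may hold hundreds of species, many represented by a handful of trees. The street crime data of Hessellund et al. (2019) have nine types, with counts from 2254 down to 1, and the three rarest were removed before the analysis. Rajala et al. (2018) and Choiruddin et al. (2020) develop penalized methods for highly multivariate patterns.

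We study the model of Hessellund et al. (2019), which extends that of Diggle and Rowlingson (1994). The intensity of each type is a log-linear function of covariates times an unspecified factor shared by all types. Their main result, Theorem 2, gives asymptotic normality of a multinomial logistic regression estimator. It requires a fixed number $p$ of types, each with expected count of the order of the window volume.

Removing these two restrictions raises three difficulties:

1. There may be more parameters than points, and the likelihood typically has no maximizer.
2. Each type adds a small bias to the implicit estimate of the shared factor, and these biases accumulate.
3. The types of interest may be sparse, a case not covered by the central limit theorem of Biscio and Waagepetersen (2019) on which the earlier proof rests.

We address all three under uniform versions of the earlier boundedness, mixing and non-degeneracy conditions, keeping the covariate dimension fixed. With $N$, $D$ and $M$ as in the abstract, we show that an estimated contrast differs from its linear approximation by $O_p(D/N+1/M)$, and that the linear approximation is asymptotically normal. Its standard deviation is of order $M^{-1/2}$, which leads to the condition $D\sqrt M/N\to0$. We then prove that this condition cannot be weakened, and give a weighted estimator that avoids it when rare types do not make up almost all of the points.

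The closest point process results keep the number of types fixed. These are Hessellund et al. (2019) and the Markov version of Jensen et al. (2025). Ba and Coeurjolly (2023) let the number of covariates grow for a single type. For independent data, Fan et al. (2024) treat multinomial regression with a large but fixed number of classes, while Haberman (1977) and Portnoy (1988) treat exponential families of growing dimension. When $M$ is of order $N$ and $D$ of order $p$, our condition has Portnoy's form $p^2/N\to0$.

The bias is an instance of the incidental parameter problem of Neyman and Scott (1948). It is well understood for panels in which every stratum grows (Li et al., 2003; Fernández-Val and Weidner, 2016). Here the nuisance types need not grow, their estimates need not be finite, and the points are dependent.

Section 2 fixes notation and Section 3 defines the estimators. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

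## 2 Background on multivariate point processes

Let $X=(X_1,\dots,X_p)$ consist of $p\ge2$ disjoint, locally finite random subsets of $\mathbb R^d$. It is observed in a bounded Borel set $W$ of volume $|W|$. From now on $X_k$ stands for $X_k\cap W$ and is identified with its counting measure. Integrals are over $W$.

The intensities $\lambda_k$ and the normalized joint intensities $g_{k_1\cdots k_r}$ of order $r$ are defined by Campbell's formula,
$$
\mathrm E\sum^{\ne}_{u_1\in X_{k_1},\dots,u_r\in X_{k_r}}f(u_1,\dots,u_r)=\int f\,g_{k_1\cdots k_r}\prod_{i=1}^r\lambda_{k_i}(u_i)\,du_1\cdots du_r .
$$
The types $k_i$ may be repeated, and the sum is over distinct points. The $g_{kl}$ are the cross pair correlation functions.

For two $\sigma$-algebras, let $\alpha$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ from the first and $B$ from the second. Let $\alpha_{2,\infty}(s)$ be the supremum of $\alpha$ for the $\sigma$-algebras generated by $X\cap E_1$ and $X\cap E_2$, over Borel sets with $|E_1|\le2$ that are at distance at least $s$ in the maximum norm.

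We use the inequality of Davydov (1968). If $m>2$ and $F,G$ are measurable with respect to the two $\sigma$-algebras, then, with an absolute constant $C$,
$$
|\mathrm{Cov}(F,G)|\le C\alpha^{1-2/m}\|F\|_{L^m}\|G\|_{L^m}.\tag{2.1}
$$

## 3 Multinomial logistic regression with many types

### 3.1 Model and estimation of contrasts

The model is
$$
\lambda_k(u)=\lambda_0(u)\exp[\gamma_k^{*\mathsf T}z(u)],\qquad k=1,\dots,p,
$$
where $z(u)\in\mathbb R^q$ is observed and $\lambda_0\ge0$ is unknown. The log conditional composite likelihood is
$$
\ell(\gamma)=\sum_{k=1}^p\sum_{u\in X_k}\log\mathrm p_k(u;\gamma),\qquad
\mathrm p_k(u;\gamma)=\frac{\exp[\gamma_k^{\mathsf T}z(u)]}{\sum_l\exp[\gamma_l^{\mathsf T}z(u)]}.\tag{3.1}
$$
Write $\mathrm p_k^*=\mathrm p_k(\cdot;\gamma^*)$.

Adding the same vector to all $\gamma_k$ leaves $\ell$ unchanged. We therefore estimate contrasts $c^{\mathsf T}\gamma^*=\sum_kc_k^{\mathsf T}\gamma_k^*$ with $\sum_kc_k=0$. Let $I$ be a non-empty set of *target types*, containing every $k$ with $c_k\ne0$. Define
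$$
N_k=\int\lambda_k,\quad N=\sum_kN_k,\quad\pi_k=\frac{N_k}N,\quad D=\sum_k(1-e^{-N_k}),\quad M=\min\Big\{|W|,\min_{k\in I}N_k\Big\}.
$$
Note that $D\le\min(p,N)$.

If some type is absent, or is separated from the others by the covariates, then $\ell$ has no maximizer. We follow the idea of extended maximum likelihood (Haberman, 1974; Fienberg and Rinaldo, 2012). Call $\gamma^{(s)}$ a *maximizing sequence* if $\ell(\gamma^{(s)})\to\sup\ell$. We say that $c^{\mathsf T}\hat\gamma$ *exists* if $c^{\mathsf T}\gamma^{(s)}$ has the same finite limit for all maximizing sequences, and we define it as that limit. Otherwise it is set to zero. When $\ell$ has a maximizer that is unique up to a common shift, this is the estimator of Hessellund et al. (2019).

### 3.2 The linear term and its variance

Let $S=-\mathrm E\nabla^2\ell(\gamma^*)$ and $\Sigma=\mathrm{Var}\,\nabla\ell(\gamma^*)$. For $v=(v_1,\dots,v_p)$ with $v_k\in\mathbb R^q$, put
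$$
\bar v(u)=\sum_l\mathrm p_l^*(u)v_l,\qquad h_v(u,k)=z(u)^{\mathsf T}[v_k-\bar v(u)].
$$
Differentiation and Campbell's formula give
$$
(Sv)_k=\int z(u)h_v(u,k)\lambda_k(u)\,du,\qquad\sum_kh_v(u,k)\lambda_k(u)=0.\tag{3.2}
$$
Under the conditions below, $Sv=c$ has a solution, unique up to a common shift (Lemma 1). For this $v$ we write $h=h_v$ and
$$
T=v^{\mathsf T}\nabla\ell(\gamma^*)=\sum_k\sum_{u\in X_k}h(u,k),\qquad V=\mathrm{Var}\,T=v^{\mathsf T}\Sigma v.
$$
If a baseline type is fixed, $V$ is the variance that the sandwich formula $S^{-1}\Sigma S^{-1}$ assigns to the contrast.

### 3.3 Down-weighting of rare types

Let $n_k$ be the observed number of points of type $k$. Given a non-random $\tau>0$, multiply the terms of type $k$ in (3.1) by
$$
w_k=\min(1,n_k/\tau),
$$
and denote the resulting estimator by $c^{\mathsf T}\hat\gamma^w$.

Put $\bar w_k=\min(1,N_k/\tau)$. A superscript $w$ on a quantity from Sections 3.1–3.2 means that it is computed for the intensities $\bar w_k\lambda_k$. The exceptions are the linear term and its variance, which we define by
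$$
T^w=\sum_k\sum_{u\in X_k}\bar w_kh^w(u,k),\qquad V^w=\mathrm{Var}\,T^w.
$$

## 4 Asymptotic properties

The window, the number of types, the process, $\lambda_0$, $z$, $\gamma^*$, $c$ and $I$ may all depend on an index $n\to\infty$, which we suppress. The dimensions $d,q$ and the constants $K,\epsilon,m$ below are fixed. The letter $C$ denotes positive constants that depend only on these. Throughout, $M\ge1$ and $\sum_k\|c_k\|\le K$.

### 4.1 Linear approximation and consistency

- **C1** The first coordinate of $z$ is 1, and $\|z\|\le K$. The slopes, that is, the remaining coordinates of each $\gamma_k^*$, have norm at most $K$.
- **C2** $0<\int\lambda_0<\infty$, and $\lambda_0\le K|W|^{-1}\int\lambda_0$ on $W$.
- **C3** $\int|g_{kl}(u,u')-1|\,du'\le K$ for all $u,k,l$.
- **C4** The smallest eigenvalue of $N^{-1}\int zz^{\mathsf T}\sum_k\lambda_k$ is at least $1/K$.

The intercepts are unrestricted, so $N_1,\dots,N_p$ can be any positive numbers. Isotropy is not assumed.

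**Theorem 1.** *Under C1–C4, $\mathrm ET=0$ and $V\le C/M$. There is an event $\Omega$, on which $c^{\mathsf T}\hat\gamma$ exists, such that*
$$
P(\Omega^c)\le C\Big(\frac DN+\frac{|I|}M\Big),\qquad
\mathrm E\Big[1_\Omega\big|c^{\mathsf T}(\hat\gamma-\gamma^*)-T\big|\Big]\le C\Big(\frac DN+\frac1M\Big).
$$
*In particular, $c^{\mathsf T}\hat\gamma$ is consistent if $D/N\to0$ and $|I|/M\to0$.*

The proof is in Sections B.1–B.2.

### 4.2 Asymptotic normality

For a limit distribution we add three conditions.

- **N1** For some $\epsilon>0$, $\alpha_{2,\infty}(s)\le Ks^{-d-\epsilon}$ for all $s\ge1$.
- **N2** For some integer $m>2+2d/\epsilon$, all normalized joint intensities of order at most $m$ are bounded by $K$.
- **N3** $V\ge1/(KM)$.

These correspond to N1–N3 of Hessellund et al. (2019). Conditions C3, N1 and N2 hold uniformly in $p$ for Poisson processes. They also hold for log Gaussian Cox processes whose covariance functions are uniformly bounded and vanish beyond a common range.

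For any Cox process, conditioning on the random intensities gives $V\ge\int h(\cdot,i)^2\lambda_i$ for each $i\in I$. By (3.2) and the Cauchy–Schwarz inequality, this is at least $\|c_i\|^2/(K^2N_i)$. Hence N3 holds for a difference between two types if one of them has $N_i=O(|W|)$. The same argument applies to $V^w$ when $\tau\le M$.

**Theorem 2.** *Assume C1–C4, N1–N3, $|I|/M\to0$ and*
$$
D\sqrt M/N\to0.\tag{4.1}
$$
*Then $c^{\mathsf T}\hat\gamma$ exists with probability tending to one, and*
$$
V^{-1/2}c^{\mathsf T}(\hat\gamma-\gamma^*)\xrightarrow{d}N(0,1).
$$

The proof is in Section B.2. Since $D\le p$, condition (4.1) follows from $M\to\infty$ in two cases:

- All $N_k\ge|W|/K$. Then $p$ may grow at any speed.
- All $N_k$ are of the same order. Then their intensities may tend to zero, and the $N_k$ may diverge arbitrarily slowly.

**Remark 1.** If $I$ consists of all types, Theorems 1 and 2 also hold without an intercept, with $\|\gamma_k^*\|\le K$ in C1 (see the end of Section B.1). They then contain Theorem 2 of Hessellund et al. (2019). Indeed, under the conditions there, $p$ is fixed, all $N_k$ are of order $|W|$, and our conditions hold. Apply the Cramér–Wold device to linear combinations of the coordinates of their standardized vector.

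### 4.3 Necessity of the condition

Let the windows and the counts $N_1,\dots,N_p$ be arbitrary, subject to
$$
\min(N_1,N_2)\to\infty,\qquad\min(N_1,N_2)\le K|W|.
$$
Take $\lambda_0=1$ and $z=(1,x)^{\mathsf T}$, where $x$ equals $-1,0,1$ on parts of $W$ with relative volumes $1/4,1/2,1/4$. Let the $X_k$ be independent Poisson processes, with slope $\log3$ for type 1 and $-\log3$ for all other types. Choose the intercepts to give the prescribed $N_k$.

Let $c^{\mathsf T}\gamma$ be the slope of type 1 minus that of type 2, and let $I=\{1,2\}$. Then C1–C4 and N1–N3 hold, possibly with a larger $K$. Put
$$
V_0=\frac83\Big(\frac1{N_1}+\frac1{N_2}\Big)+\frac{64}{9N},
$$
which is of order $1/M$.

**Theorem 3.** *In this model $c^{\mathsf T}\hat\gamma$ exists with probability tending to one. Suppose $D/(N\sqrt{V_0})\to b\in[0,\infty]$.*

*(a) If $b<\infty$, then $V_0^{-1/2}c^{\mathsf T}(\hat\gamma-\gamma^*)\xrightarrow{d}N(4b/3,1)$.*

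*(b) If $b=\infty$, then $P\{c^{\mathsf T}(\hat\gamma-\gamma^*)>D/(20N)\}\to1$.*

*Consequently, in this model the conclusion of Theorem 2 holds if and only if (4.1) holds, and the estimator is consistent if and only if $D/N\to0$.*

The proof is in Section B.3.

### 4.4 Asymptotic normality of the weighted estimator

Let $\rho=\sum_{k:N_k<\tau}\pi_k$ be the share of the rare types.

**Theorem 4.** *Assume C1–C4, N1, N2 and $|I|/M\to0$. Let $\tau\le M/2$, $\tau/\sqrt M\to\infty$ and $\rho\le1-1/K$.*

*(a) If $V^w\ge1/(KM)$, then $(V^w)^{-1/2}c^{\mathsf T}(\hat\gamma^w-\gamma^*)\xrightarrow{d}N(0,1)$.*

*(b) If $\rho\to0$ and N3 holds, then $V^w/V\to1$ and $V^{-1/2}c^{\mathsf T}(\hat\gamma^w-\gamma^*)\xrightarrow{d}N(0,1)$.*

The proof is in Section B.4. There is no condition on $D$. If $N\le KM$, the bound on $\rho$ is automatic, so the number and the expected counts of the non-target types are otherwise unrestricted.

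As an illustration, let $N=|W|\le p$, $I=\{1,2\}$ and $\pi_k\propto k^{-s}$ with $s>1$. Then $D$ is of order $N^{1/s}$, so (4.1) holds exactly when $s>2$. With $\tau=N^{2/3}$ we have $\rho\to0$. The weighted estimator therefore attains the variance $V$ for every $s>1$.

### 4.5 Confidence intervals

Estimating $V$ through the $p^2$ pair correlation functions is not feasible when many types are rare. We use instead a weighted bootstrap (Chatterjee and Bose, 2005) with multipliers that are constant on blocks, in the spirit of Shao (2010).

Partition $\mathbb R^d$ into the blocks $B=Rj+[0,R)^d$, $j\in\mathbb Z^d$, where $R$ is an integer. Draw standard exponential variables $\chi_B$, independent of each other and of $X$. Multiply each term of (3.1) by the $\chi_B$ of the block containing its point, and call the resulting estimator $c^{\mathsf T}\hat\gamma^\dagger$.

**Theorem 5.** *Assume the conditions of Theorem 2. Let $R\to\infty$ and $|I|R^{5d}/M\to0$, and suppose that $W$ meets at most $K|W|/R^d$ blocks. Then, with $\Phi$ the standard normal distribution function,*
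$$
\sup_t\Big|P\big\{c^{\mathsf T}(\hat\gamma^\dagger-\hat\gamma)\le t\sqrt V\,\big|\,X\big\}-\Phi(t)\Big|\xrightarrow{p}0.
$$
*Under the conditions of Theorem 4(a) instead of Theorem 2, the same holds for the weighted estimator, with $V^w$ in place of $V$ and the $w_k$ held fixed in the resampling.*

The proof is in Section B.5. Bootstrap quantiles thus give asymptotically valid confidence intervals.

## 5 Concluding remarks

The validity of multinomial logistic regression for a point pattern is governed by $N/D$, the typical number of points per observed type. This ratio must be large compared with the square root of the effective sample size $M$. The most abundant types are therefore the first for which confidence intervals fail.

Theorem 3 is a statement about the worst case for each sequence of expected counts, and particular models may have a smaller bias. We do not claim that the weighted estimator is efficient when rare types hold a non-vanishing share of the points. A growing covariate dimension is not covered.

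# Appendix

## A Sensitivity matrix and variance bounds

Let $\nu(du)=N^{-1}\sum_k\lambda_k(u)\,du$ and $f_k=\mathrm p_k^*/\pi_k$. Then $\sum_k\pi_kf_k=1$ and $\lambda_k\,du=N_kf_k\,d\nu$.

Let $\theta_k$ be $\gamma_k^*$ with its intercept replaced by zero. By C1,
$$
\lambda_k/N_k=e^{a_k+\theta_k^{\mathsf T}z}\,\lambda_0\Big/\!\int\lambda_0,\qquad|a_k|\le K^2.
$$
With $\phi=1/\sum_l\pi_le^{a_l+\theta_l^{\mathsf T}z}$, conditions C1 and C2 give
$$
f_k=\phi\,e^{a_k+\theta_k^{\mathsf T}z},\qquad1/C\le f_k,\phi\le C,\qquad\lambda_k\le CN_k/|W|.\tag{A.1}
$$
If $|\psi_k|\le H_k$ on $W$, then Campbell's formula, C3 and (A.1) yield
$$
\mathrm{Var}\sum_k\int\psi_k\,dX_k\le\sum_kH_k^2N_k+\frac C{|W|}\Big(\sum_kH_kN_k\Big)^2.\tag{A.2}
$$

For $y=(y_1,\dots,y_p)$, put $\|y\|_2^2=\sum_k\pi_k\|y_k\|^2$ and $y_\bullet=\sum_k\pi_ky_k$. Let $\langle\cdot,\cdot\rangle$ be the inner product belonging to $\|\cdot\|_2$. By (A.1),
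$$
\|\bar y(u)\|\le C\sum_k\pi_k\|y_k\|\le C\|y\|_2.
$$
Define the operator
$$
(Hy)_k=(Sy)_k/N_k=\int f_kzz^{\mathsf T}(y_k-\bar y)\,d\nu.
$$
It is self-adjoint for $\langle\cdot,\cdot\rangle$, and $(Hy)_\bullet=0$.

**Lemma 1.** *Assume C1 and C4. If $\sum_ky_k=0$, then $Sv=y$ has a solution, unique up to a common shift. With $s=\sum_k\|y_k\|/N$, it can be chosen so that*
$$
\|v_k\|+\sup_u|h_v(u,k)|\le C(\|y_k\|/N_k+s).
$$

*Proof.* A variance is a minimum over centerings, and $\mathrm p_k^*\ge\pi_k/C$. Therefore, by C4,
$$
\langle v,Hv\rangle=\int\min_t\sum_k\mathrm p_k^*(z^{\mathsf T}v_k-t)^2\,d\nu\ge\frac1C\big(\|v\|_2^2-\|v_\bullet\|^2\big).\tag{A.3}
$$
So the kernel of $H$ consists of the common shifts, and $H$ has an inverse of norm at most $C$ on $\{v_\bullet=0\}$.

The matrices $A_k=\int f_kzz^{\mathsf T}d\nu$ satisfy $\|A_k^{-1}\|\le C$. Put $v_k^0=A_k^{-1}y_k/N_k$, so that $\|\bar v^0(u)\|\le Cs$. The residual
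$$
r_k=y_k/N_k-(Hv^0)_k=\int f_kzz^{\mathsf T}\bar v^0\,d\nu
$$
has $\|r_k\|\le Cs$ and $r_\bullet=0$. Hence $Hv^1=r$ has a solution with $\|v^1\|_2\le Cs$. Its $k$th equation reads
$$
A_kv_k^1=r_k+\int f_kzz^{\mathsf T}\bar v^1\,d\nu,
$$
so $\|v_k^1\|\le Cs$ for every $k$. Take $v=v^0+v^1$. ∎

## B Proofs regarding consistency and asymptotic normality

### B.1 A deterministic expansion

Let $\xi_1,\dots,\xi_p$ be finite measures on $W$ with finite supports. In this subsection $\ell(\gamma)=\sum_k\int\log\mathrm p_k(\cdot;\gamma)\,d\xi_k$. Put $\xi=\sum_k\xi_k$, $\hat\nu=\xi/N$ and $\bar z_k=N_k^{-1}\int z\,d\xi_k$, and define
$$
\eta_k=\Big\|\bar z_k-\int zf_k\,d\nu\Big\|,\qquad
\zeta=\max_{k,l}\Big\|\int f_kf_lzz^{\mathsf T}d(\hat\nu-\nu)\Big\|,
$$
$$
\Delta=\zeta^2+\sum_k\pi_k\min(\eta_k,\eta_k^2).
$$
Since $\sum_l\pi_lf_l=1$ and $z$ contains a constant, $\zeta$ also bounds the integrals of $f_kzz^{\mathsf T}$, $zz^{\mathsf T}$, $f_kz$ and $1$ against $\hat\nu-\nu$.

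**Proposition 1.** *Assume C1 and C4. There is $\varepsilon_0\in(0,1/2)$, depending only on $K$ and $q$, with the following property. If $\Delta\le\varepsilon_0^3$ and $\max_{k\in I}\eta_k\le\varepsilon_0$, then $c^{\mathsf T}\hat\gamma$ exists and*
$$
\Big|c^{\mathsf T}(\hat\gamma-\gamma^*)-\sum_k\int h(u,k)\,\xi_k(du)\Big|\le C\Big(\Delta+\sum_k\|c_k\|\eta_k^2\Big).
$$

*Proof. Step 1: fitted probabilities.* For any $\gamma,\gamma'$,
$$
\ell\Big(\frac{\gamma+\gamma'}2\Big)-\frac{\ell(\gamma)+\ell(\gamma')}2=-\int\log\sum_k\sqrt{\mathrm p_k(u;\gamma)\,\mathrm p_k(u;\gamma')}\;\xi(du).
$$
The sum inside the logarithm is at most 1. If $\ell(\gamma)$ and $\ell(\gamma')$ both tend to $\sup\ell$, this sum must therefore tend to 1 at each atom of $\xi$. It follows that, along maximizing sequences, $\mathrm p_k(u;\gamma^{(s)})$ converges at each atom to a limit $\hat{\mathrm p}_k(u)$ that does not depend on the sequence.

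The Hessian of $\ell$ is bounded, so $\nabla\ell(\gamma^{(s)})\to0$. Hence
$$
\int z\,d\xi_k=\int z\hat{\mathrm p}_k\,d\xi,\qquad\text{and in particular}\quad\xi_k(W)=\int\hat{\mathrm p}_k\,d\xi.\tag{B.1}
$$
The second identity bounds the influence of a type however large its estimated parameters are.

*Step 2: removal of the atypical types.* Let $G=\{k:\eta_k\le\varepsilon_0\}\supseteq I$, and put
$$
b=\sum_{k\notin G}\pi_k(2+\eta_k)\le3\varepsilon_0^{-2}\Delta\le3\varepsilon_0.
$$
Until the end of Step 3, constants do not depend on $\varepsilon_0$.

Let $\tilde\nu=(\sum_{k\in G}\hat{\mathrm p}_k)\hat\nu$. Since $\xi_k(W)\le N_k(1+\eta_k)$, (B.1) shows that $\hat\nu-\tilde\nu$ is a non-negative measure of mass at most $b$. For small $\varepsilon_0$ we therefore have $\sum_G\pi_k\ge1/2$, and the eigenvalues of $\int zz^{\mathsf T}d\tilde\nu$ are at least $1/(2K)$.

For $\delta=(\delta_k)_{k\in G}$, extended by zero outside $G$, define
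$$
\Lambda(u;\delta)=\sum_{k\in G}\pi_kf_k(u)e^{z(u)^{\mathsf T}\delta_k},\qquad
L(\delta)=\sum_{k\in G}\pi_k\delta_k^{\mathsf T}\bar z_k-\int\log\Lambda(u;\delta)\,\tilde\nu(du).
$$
The function $L$ is concave. By (B.1), it is invariant under common shifts of the $\delta_k$, $k\in G$. Its gradient in $\delta_k$ is $\pi_k\Gamma_k(\delta)$, where
$$
\Gamma_k(\delta)=\bar z_k-\int zf_ke^{z^{\mathsf T}\delta_k}\Lambda(\cdot;\delta)^{-1}\,d\tilde\nu.
$$

If $\delta_k^{(s)}=\gamma_k^{(s)}-\gamma_k^*$ for a maximizing sequence, then
$$
\pi_kf_ke^{z^{\mathsf T}\delta_k^{(s)}}\big/\Lambda(\cdot;\delta^{(s)})=\mathrm p_k(\cdot;\gamma^{(s)})\Big/\sum_{l\in G}\mathrm p_l(\cdot;\gamma^{(s)}).
$$
After multiplication by $\sum_G\hat{\mathrm p}_l$, this converges to $\hat{\mathrm p}_k$. By (B.1),
$$
\nabla L(\delta^{(s)})\to0.\tag{B.2}
$$

Let $\mathcal B=\{\delta:\max_G\|\delta_k\|\le1\}$. On $\mathcal B$ we have $1/C\le\Lambda\le C$ and $\Lambda=1+z^{\mathsf T}\bar\delta+O(\|\delta\|_2^2+b)$. Put $e_k=\bar z_k-\int zf_k\,d\hat\nu$, so that $\|e_k\|\le\eta_k+\zeta$.

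Now expand the integrand of $\Gamma_k$. Replace $\tilde\nu$ by $\hat\nu$ at a cost $O(b)$. In the linear term, replace $\hat\nu$ by $\nu$ at a cost $O(\zeta\|\delta_k\|+\zeta\|\delta\|_2)$. This gives, for $\delta\in\mathcal B$ and $k\in G$,
$$
\Gamma_k(\delta)=e_k-(H\delta)_k+O\big(\|\delta_k\|^2+\|\delta\|_2^2+\zeta^2+b\big).\tag{B.3}
$$

*Step 3: localization.* The argument for (A.3) shows that, on $\mathcal B$,
$$
-y^{\mathsf T}\nabla^2L\,y\ge C^{-1}\big(\|y\|_2^2-2\|y_\bullet\|^2\big).
$$
Hence $\Psi(\delta)=L(\delta)-\|\delta_\bullet\|^2/2$ is strongly concave on $\mathcal B$ with respect to $\|\cdot\|_2$, with modulus $1/C$.

Let $\tilde\delta$ maximize $\Psi$ over $\mathcal B$. By (B.3), $\|\Gamma_k(0)\|\le C(\eta_k+\zeta+b)$. The inequality $\Psi(\tilde\delta)\ge\Psi(0)$ then yields
$$
\|\tilde\delta\|_2\le C(\sqrt\Delta+b).
$$

Shrinking a single $\tilde\delta_k$ towards zero keeps us in $\mathcal B$, so $\tilde\delta_k^{\mathsf T}[\Gamma_k(\tilde\delta)-\tilde\delta_\bullet]\ge0$. Moreover,
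$$
\Gamma_k(\tilde\delta)=\Gamma_k(0)-\int zf_k\big(e^{z^{\mathsf T}\tilde\delta_k}-1\big)\Lambda(\cdot;\tilde\delta)^{-1}d\tilde\nu+O(\|\tilde\delta\|_2),
$$
and $t(e^t-1)\ge t^2/C$ for $|t|\le K$. Together these give
$$
\|\tilde\delta_k\|\le C(\eta_k+\sqrt\Delta+b)\le5C\varepsilon_0,\qquad k\in G.
$$
Fix $\varepsilon_0$ so small that the last bound is below 1.

Then $\tilde\delta$ is an interior point, so $\Gamma_k(\tilde\delta)=\tilde\delta_\bullet$ for all $k\in G$. Shift invariance gives $\sum_G\pi_k\Gamma_k=0$. Hence $\tilde\delta_\bullet=0$ and $\Gamma_k(\tilde\delta)=0$.

Shift $\delta^{(s)}$ so that $\delta^{(s)}_\bullet=0$. By (B.2), $\nabla\Psi(\delta^{(s)})\to0$. The function $\Psi$ is concave everywhere and strongly concave near its critical point $\tilde\delta$, so $\delta^{(s)}\to\tilde\delta$. Thus $c^{\mathsf T}\hat\gamma$ exists and equals $c^{\mathsf T}\gamma^*+c^{\mathsf T}\tilde\delta$.

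*Step 4: expansion.* With $\varepsilon_0$ fixed, $b\le C\Delta$. Put $r_k=e_k-(H\tilde\delta)_k$ for every $k$.

For $k\in G$, (B.3) gives $\|r_k\|\le C(\eta_k^2+\Delta)$. For $k\notin G$ we have $\eta_k>\varepsilon_0$, so
$$
\|r_k\|\le\eta_k+\zeta+C\|\tilde\delta\|_2\le C\min(\eta_k,\eta_k^2).
$$
Consequently $\sum_k\pi_k\|r_k\|\le C\Delta$.

Let $v$ be the solution of $Sv=c$ from Lemma 1. Then
$$
c^{\mathsf T}\tilde\delta=v^{\mathsf T}S\tilde\delta=\sum_kN_kv_k^{\mathsf T}e_k-\sum_kN_kv_k^{\mathsf T}r_k.
$$
The first sum equals $\sum_k\int h(\cdot,k)\,d\xi_k$. The second is at most $C\sum_k(\|c_k\|+\pi_k)\|r_k\|$ in absolute value, which gives the stated bound. ∎

For Remark 1, take $\theta_k=\gamma_k^*$ and define $\zeta$ with $(1,z^{\mathsf T})^{\mathsf T}$ in place of $z$. The only other use of the intercept was to bound $\hat\nu-\tilde\nu$, and this measure is zero when $G$ contains all types.

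### B.2 Proofs of Theorems 1 and 2

By (3.2), $\mathrm ET=0$. Lemma 1 gives
$$
|h(u,k)|\le C(\|c_k\|/N_k+1/N)\le C/M,
$$
and then (A.2) gives $V\le C/M$.

Take $\xi_k=X_k$. We have $\mathrm E\eta_k\le2K$ and, by (A.2),
$$
\mathrm E\eta_k^2\le C(1/N_k+1/|W|).\tag{B.4}
$$
Since $\min(1,N_k)\le2(1-e^{-N_k})$,
$$
\mathrm E\sum_k\pi_k\min(\eta_k,\eta_k^2)\le C\sum_k\pi_k\Big[\min\Big(1,\frac1{N_k}\Big)+\frac1{|W|}\Big]\le C\Big(\frac DN+\frac1{|W|}\Big).
$$

To bound $\zeta$, use (A.1) and expand $\exp[(\theta_k+\theta_l)^{\mathsf T}z]$ in a power series with multi-indices $\iota\in\mathbb N_0^q$:
$$
\zeta\le C\sum_\iota\frac{(2K)^{|\iota|}}{\iota!}\Big\|\int z^\iota\phi^2zz^{\mathsf T}d(\hat\nu-\nu)\Big\|.
$$
By (A.2), the last norm has $L^2$ norm at most $CK^{|\iota|}M^{-1/2}$. Minkowski's inequality gives $\mathrm E\zeta^2\le C/M$, whatever the value of $p$.

Thus $\mathrm E\Delta\le C(D/N+1/M)$. Let $\Omega$ be the event on which the hypotheses of Proposition 1 hold. Markov's inequality and (B.4) bound $P(\Omega^c)$ as claimed, and taking expectations in Proposition 1 completes the proof of Theorem 1.

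Under the conditions of Theorem 2, it follows that $c^{\mathsf T}(\hat\gamma-\gamma^*)=T+o_p(M^{-1/2})$. The result follows from N3 and Lemma 4. ∎

### B.3 Proof of Theorem 3

For a point of type $k$, the covariate $x$ takes the values $-1,0,1$ with probabilities $(1,6,9)/16$ if $k=1$, and $(9,6,1)/16$ otherwise. Its mean is $t_1=1/2$ or $t_k=-1/2$, respectively, and its variance is $3/8$. These are Hardy–Weinberg proportions, and the bias found below is the small-sample excess of heterozygotes (Levene, 1949).

Let $\hat t_k$ be the average of $x$ over $X_k$, with $\hat t_k=0$ if $n_k=0$. We work on the event that types 1 and 2 each have points at all three levels of $x$ and that $\hat t_1>0>\hat t_2$. Its probability tends to one.

*An explicit formula.* For $\kappa\in(0,\infty)$ and $|t|\le1$, let $\psi=\psi(\kappa,t)\in[|t|,1]$ solve
$$
(1-\psi)^2=\kappa(\psi^2-t^2).
$$
It extends continuously by $\psi(0,t)=1$ and $\psi(\infty,t)=|t|$. For $|t|<1$, put $\Theta(\kappa,t)=\operatorname{artanh}[t/\psi(\kappa,t)]$. Then $\psi(1,t)=(1+t^2)/2$, $\Theta(1,t)=2\operatorname{artanh}t$, and
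$$
\partial_\kappa\psi=-\frac{\psi^2-t^2}{2(1-\psi+\kappa\psi)},\qquad\partial_\kappa\Theta=\frac t{2(1-\psi+\kappa\psi)}.\tag{B.5}
$$

For any $\gamma$, let $y_{k,j}$ be the sum of $\mathrm p_k(u;\gamma)$ over all observed points with $x(u)=j$. The ratio $\kappa=y_{k,0}^2/(4y_{k,1}y_{k,-1})$ does not depend on $k$. If the fitted counts of type $k$ give $x$ the mean $t$, they give $x^2$ the mean $\psi(\kappa,t)$, and $\frac12\log(y_{k,1}/y_{k,-1})=\Theta(\kappa,t)$.

By (B.1), along a maximizing sequence every limit point of $\kappa$ in $[0,\infty]$ is a zero of
$$
F(\kappa)=\sum_kn_k\psi(\kappa,\hat t_k)-\sum_k\sum_{u\in X_k}x(u)^2.
$$
On our event $F$ is strictly decreasing and $F(0)>0>F(\infty)$. It therefore has a unique zero $\hat\kappa\in(0,\infty)$, and
$$
c^{\mathsf T}\hat\gamma=\Theta(\hat\kappa,\hat t_1)-\Theta(\hat\kappa,\hat t_2).\tag{B.6}
$$

Completing the square gives $F(1)=J/2+Z$, where
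$$
J=\sum_kn_k(\hat t_k-t_k)^2,\qquad Z=\sum_k\sum_{u\in X_k}\big[\tfrac38+t_kx(u)-x(u)^2\big].
$$
For a point of type $k$, the summand of $Z$ has mean zero and variance $9/64$, and it is uncorrelated with $x$. Conditioning on the $n_k$ shows that $\mathrm EJ=3D/8$ and $\mathrm{Var}\,J\le CD$. Hence
$$
F(1)=3D/16+Z+O_p(\sqrt D),\qquad\mathrm{Var}\,Z=9N/64.
$$

*Case (a).* Here $D=o(N)$, so $\sum_kn_k|\hat t_k-t_k|\le(J\sum_kn_k)^{1/2}=o_p(N)$. By the implicit function theorem, $\psi$ is smooth on $[1/2,2]\times[-1,1]$. Also $\partial_\kappa\psi(1,\pm1/2)=-9/128$. Uniformly for $\kappa\in[1/2,2]$,
$$
-F'(\kappa)/N=9/128+o_p(1)+O_p(|\kappa-1|).
$$
Since $F(1)/N=O_p(\sqrt{V_0})$ and $\sqrt D=o(N\sqrt{V_0})$, we get
$$
\hat\kappa-1=\frac{128}{9N}\Big(\frac{3D}{16}+Z\Big)+o_p(\sqrt{V_0}).
$$
At $(1,\pm1/2)$ we have $\partial_t\Theta=8/3$ and $\partial_\kappa\Theta=\pm1/4$. Expanding (B.6),
$$
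c^{\mathsf T}(\hat\gamma-\gamma^*)=\frac{4D}{3N}+\frac{64Z}{9N}+\frac8{3N_1}\int(x-t_1)\,dX_1-\frac8{3N_2}\int(x-t_2)\,dX_2+o_p(\sqrt{V_0}).
$$
The three random terms together form a centered Poisson integral with variance $V_0$. Its integrand is uniformly $O(V_0)=o(\sqrt{V_0})$, so it is asymptotically normal. This proves (a).

*Case (b).* Now $D/\sqrt N\to\infty$, so $F(1)=(3/16+o_p(1))D$. By (B.5), $|\partial_\kappa\psi|\le1/2$ for $\kappa\ge1$. For $\kappa_0=1+D/(4N)\le5/4$, it follows that
$$
F(\kappa_0)\ge\big(3/16-1/8+o_p(1)\big)D.
$$
Hence $\hat\kappa>\kappa_0$ with probability tending to one.

By (B.5), the right side of (B.6) is increasing in $\hat\kappa$, with derivative at least $\frac25(\hat t_1-\hat t_2)$ on $[1,5/4]$. Therefore
$$
c^{\mathsf T}(\hat\gamma-\gamma^*)\ge O_p(\sqrt{V_0})+\big(1/10+o_p(1)\big)D/N,
$$
which proves (b).

If (4.1) fails, then $b\in(0,\infty]$ along a subsequence. On it, $P\{c^{\mathsf T}(\hat\gamma-\gamma^*)>0\}$ has a limit above $1/2$, which rules out a standard normal limit under any scaling. If $D/N\not\to0$, then (b) applies along a subsequence and gives inconsistency. The converse statements are Theorems 1 and 2. ∎

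### B.4 Proof of Theorem 4

The intensities $\bar w_k\lambda_k$ differ from the $\lambda_k$ only in their intercepts, and $\bar w_k=1$ on $I$. By (A.1) they satisfy C1 and C4 with a larger constant. Also $N/K\le N^w\le N$. We apply Proposition 1 to these intensities and to $\xi_k=w_kX_k$.

Let $\eta_k$ be as in Section B.2, and let $\eta_k^w,\zeta^w,\Delta^w$ be the weighted counterparts. Put $\Xi=\sum_k\pi_k^w\eta_k^2$. By (B.4) and $\bar w_k\le N_k/\tau$,
$$
\mathrm E\,\Xi\le C\sum_k\pi_k^w\Big(\frac1{N_k}+\frac1{|W|}\Big)\le\frac C\tau.\tag{B.7}
$$

Concavity of $t\mapsto\min(1,t/\tau)$ gives
$$
|w_k/\bar w_k-1|\le|n_k/N_k-1|\le\eta_k.
$$
Hence $\eta_k^w\le C\eta_k(1+\eta_k)$, and so $\min\{\eta_k^w,(\eta_k^w)^2\}\le C\eta_k^2$.

The measure $\sum_k(w_k-\bar w_k)X_k/N^w$ has total variation at most $\sum_k\pi_k^w\eta_k(1+\eta_k)\le\sqrt\Xi+\Xi$. The measure $\sum_k\bar w_kX_k/N^w$ is handled by the power series argument of Section B.2. Thus $\zeta^w=O_p(\tau^{-1/2})$ and $\Delta^w=O_p(1/\tau)$.

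With probability tending to one, $\eta_k\le\varepsilon_0<1/2$ for all $k\in I$, and then $w_k=1$ on $I$. Proposition 1 gives
$$
c^{\mathsf T}(\hat\gamma^w-\gamma^*)=T^w+\sum_{k\notin I}\Big(\frac{w_k}{\bar w_k}-1\Big)\int\bar w_kh^w(\cdot,k)\,dX_k+O_p(1/\tau).
$$
For $k\notin I$, the first coordinate of $(S^wv^w)_k=0$ shows that the last integral has mean zero. Its integrand is at most $C\bar w_k/N^w$ in absolute value. By the Cauchy–Schwarz inequality, (A.2) and (B.4), the $k$th term has $L^1$ norm at most $C\pi_k^w(1/N_k+1/|W|)$. By (B.7), these bounds add up to at most $C/\tau$. So
$$
c^{\mathsf T}(\hat\gamma^w-\gamma^*)=T^w+o_p(M^{-1/2}).
$$
Lemma 4, applied to $\bar w_kh^w(u,k)$, proves (a).

For (b), let $\tilde h=h_{v^w}$ be formed with the unweighted probabilities $\mathrm p_l^*$. We have
$$
|\mathrm p_l^w-\mathrm p_l^*|\le C\pi_l(\rho+1-\bar w_l),\qquad\|v_l^w\|\le C(\|c_l\|/N_l+1/N),
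$$
and $c_l=0$ whenever $\bar w_l<1$. It follows that
$$
|\bar w_kh^w(u,k)-\tilde h(u,k)|\le C(\rho+1-\bar w_k)/N.
$$
By (3.2), $y=Sv^w-c=S(v^w-v)$ therefore satisfies $\sum_k\|y_k\|\le C\rho$. Lemma 1 gives $\sum_kN_k\sup|\tilde h(\cdot,k)-h(\cdot,k)|\le C\rho$.

So $H_k=\sup|\bar w_kh^w(\cdot,k)-h(\cdot,k)|$ satisfies $\sum_kN_kH_k\le C\rho$ and $H_k\le C/M$. By (A.2), $\mathrm{Var}(T^w-T)\le C\rho/M$. Together with N3 and Lemma 4, this proves (b). ∎

### B.5 Proof of Theorem 5

Let $X_k^\dagger$ give mass $\chi_B$ to each point of $X_k\cap B$. It has mean measure $\lambda_k\,du$, and
$$
\mathrm{Var}\sum_k\int\psi_k\,dX_k^\dagger=\mathrm{Var}\sum_k\int\psi_k\,dX_k+\sum_B\mathrm E\Big(\sum_k\int_B\psi_k\,dX_k\Big)^2.
$$
By N2 and (A.1), (A.2) therefore holds for $X^\dagger$ with $|W|/R^d$ in place of $|W|$.

Repeat Section B.2 with $\xi_k=X_k^\dagger$. The exceptional event has probability $O(D/N+|I|R^d/M)$, and the remainder is $O_p(D/N+R^d/M)$. For the weighted estimator, repeat Section B.4 with $\xi_k=w_kX_k^\dagger$, replacing $\eta_k$ by its sum with the corresponding quantity for $X_k^\dagger$. The remainder is then $O_p(1/\tau+R^d/M)$.

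In both cases, with $Y$ defined as in Section C from $h$ or from $\bar w_kh^w$,
$$
c^{\mathsf T}(\hat\gamma^\dagger-\hat\gamma)=M^{-1}\sum_B(\chi_B-1)Y(B)+o_p(M^{-1/2}).
$$
By Markov's inequality the remainder is also negligible conditionally on $X$, in probability.

Let $\sigma^2=\mathrm{Var}\,Y(W)\ge M/K$. By (C.2), $\sum_B\mathrm E|Y(B)|^3\le CMR^{2d}=o(\sigma^3)$. By the Berry–Esseen inequality for independent summands, it remains to show that $\sum_BY(B)^2/\sigma^2\to1$ in probability.

Let $B(j)$ be the block containing the unit cube $Q_j$. Then
$$
\sigma^2-\mathrm E\sum_BY(B)^2=\sum_j\mathrm{Cov}\big(Y_j,Y(B(j)^c)\big).
$$
Fix an integer $r\ge1$. Deleting the points in $Q_j(r)$ changes $Y(B(j)^c)$ only if $Q_j(r)\not\subseteq B(j)$. At most $C|W|r/R$ such cubes $Q_j$ meet $W$. For each of them, (C.2) shows that the covariance changes by at most $Cr^dM/|W|$.

By Lemma 2(a), the sum is therefore at most $CM(r^{-\vartheta}+r^{d+1}/R)$ in absolute value. Letting $n\to\infty$ and then $r\to\infty$ shows that it is $o(M)$.

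Finally, apply Lemma 3 for each $o$ with $\|o\|_\infty<R$, taking $s_j=1[B(j)=B(j+o)]$. This shows that $\sum_BY(B)^2$ differs from its mean by at most $CM(R^{5d}/M)^{1/4}=o(M)$ in $L^1$. ∎

## C Auxiliary lemmas

In this section C1, C2, N1 and N2 hold, and $h$ is any function with
$$
|h(u,k)|\le C(\|c_k\|/N_k+1/N),\qquad\sum_kh(u,k)\lambda_k(u)=0.\tag{C.1}
$$
Put $\omega_k=M(\|c_k\|/N_k+1/N)\le C$. For Borel sets $A$, define
$$
Y(A)=M\sum_k\int_Ah(\cdot,k)\,dX_k,\qquad U(A)=\sum_k\omega_kX_k(A),\qquad\mu(A)=M\frac{|A\cap W|}{|W|}.
$$
Then $\mathrm EY(A)=0$, $|Y(A)|\le CU(A)$, $\mu(A)\le|A|$ and $\mu(\mathbb R^d)=M$.

By (A.1), $\sum_k\omega_k\lambda_k\le CM/|W|$. Expand a product of $r\le m$ factors $U(A_i)$ according to which points coincide. Campbell's formula and N2 then give
$$
\mathrm E\prod_{i=1}^rU(A_i)\le C\mu(A_1)\prod_{i=2}^r[1+\mu(A_i)],\qquad
\mathrm E\,U(A)U(A')\le C\mu(A)\mu(A')\ \text{ if }A\cap A'=\emptyset.\tag{C.2}
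$$
Note that $m\ge3$.

For $j\in\mathbb Z^d$, let $Q_j=j+[0,1)^d$ and $Y_j=Y(Q_j)$. Let $Q_j(r)$ be the union of the $Q_{j'}$ with $\|j'-j\|_\infty\le r$. Define $\vartheta$ by
$$
2\vartheta=(d+\epsilon)(1-2/m)-d,
$$
which is positive by N2.

Call a function of the point configuration in $W$ *Lipschitz* if, for every configuration and every $A$, deleting the points in $A$ changes its value by at most $U(A)$.

**Lemma 2.** *Let $o\in\mathbb Z^d$, let $A_j=Q_j\cup Q_{j+o}$, and let $r\ge\max(1,2\|o\|_\infty)$ be an integer. Let $F_j$ be a function of $X\cap A_j$ with $|F_j|\le U(A_j)$. Let $G_j$ be Lipschitz, and let $G_j^{r}$ be its value after deleting the points in $Q_j(r)$. Then*
$$
\text{(a)}\ \ \sum_j|\mathrm{Cov}(F_j,G_j^r)|\le CMr^{-\vartheta},\qquad\text{(b)}\ \ \sum_j|\mathrm{Cov}(F_j,G_j)|\le CMr^d.
$$

*Proof.* Since $W$ is bounded, $G_j^r$ is a constant plus a finite sum of the increments $G_j^s-G_j^{2s}$, for $s=r,2r,4r,\dots$. Each increment depends only on points at distance at least $\max(1,s/2)$ from $A_j$. It is bounded by $U(Q_j(2s)\setminus Q_j(s))$.

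Put $\mu_j=\mu(Q_j(2s))$. By (C.2), and by (2.1) with N1, the covariance of the increment with $F_j$ is bounded by each of
$$
C\mu(A_j)\mu_j\qquad\text{and}\qquad Cs^{-d-2\vartheta}(1+\mu_j).
$$
Use the first bound if $\mu_j\le s^{-\vartheta}$, and the second otherwise. In either case the covariance is at most
$$
Cs^{-\vartheta}\big[\mu(A_j)+s^{-d}\mu_j\big].
$$
The sum of this over $j$ is at most $CMs^{-\vartheta}$. Summing over $s$ proves (a).

Part (b) follows from (a), the bound $|G_j-G_j^r|\le U(Q_j(r))$, and (C.2). ∎

**Lemma 3.** *With $o$ and $r$ as in Lemma 2, and non-random $s_j\in\{0,1\}$,*
$$
\mathrm E\Big|\sum_js_j\big(Y_jY_{j+o}-\mathrm EY_jY_{j+o}\big)\Big|\le CM(r^d/M)^{1/4}.
$$

*Proof.* Let $Y_j'$ be $Y_j$ clipped to $[-L,L]$, and put $F_j=s_jY_j'Y_{j+o}'$. Then
$$
|s_jY_jY_{j+o}-F_j|\le CU(A_j)^3/L.
$$
By (C.2), the total clipping error is at most $CM/L$ in $L^1$.

Also $|F_j|\le CL\,U(A_j)$, and $\sum_jF_j/(CL)$ is Lipschitz. Lemma 2(b) gives $\mathrm{Var}\sum_jF_j\le CL^2Mr^d$. Take $L=(M/r^d)^{1/4}$. ∎

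The next proof uses the decomposition of Bolthausen (1982). The telescoping in Lemma 2, which goes back to Tikhomirov (1980), allows $M/|W|$ to be arbitrarily small.

**Lemma 4.** *Write $Y=Y(W)$. If $M\to\infty$ and $\sigma^2=\mathrm{Var}\,Y\ge M/K$, then $Y/\sigma\xrightarrow{d}N(0,1)$.*

*Proof.* Let $\varphi(t)=\mathrm Ee^{itY/\sigma}$. Fix an integer $r\ge1$ and put $Y_j^r=Y(Q_j(r))$. Then
$$
\varphi'(t)=\frac i\sigma\sum_j\mathrm E\big[Y_je^{it(Y-Y_j^r)/\sigma}\big]+\frac i\sigma\sum_j\mathrm E\big[Y_j(1-e^{-itY_j^r/\sigma})e^{itY/\sigma}\big].
$$
All bounds below are uniform for $t$ in a compact set.

The function $e^{itY/\sigma}$ is $C|t|/\sigma$ times a Lipschitz function, and $\mathrm EY_j=0$. By Lemma 2(a), the first term is $O(r^{-\vartheta})$.

By Taylor's formula and (C.2), the second term equals
$$
-t\,\mathrm E\Big[e^{itY/\sigma}\,\sigma^{-2}\sum_jY_jY_j^r\Big]+O(r^{2d}/\sigma).
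$$
By Lemma 2(a) applied to $Y$, the mean of $\sigma^{-2}\sum_jY_jY_j^r$ is $1+O(r^{-\vartheta})$. By Lemma 3, its deviation from the mean tends to zero in $L^1$.

Letting $n\to\infty$ and then $r\to\infty$, we obtain $\varphi'(t)+t\varphi(t)\to0$ locally uniformly. Since $\varphi(0)=1$, it follows that $\varphi(t)\to e^{-t^2/2}$. ∎

## References

I. Ba and J.-F. Coeurjolly. Inference for low- and high-dimensional inhomogeneous Gibbs point processes. *Scandinavian Journal of Statistics*, 50, 2023.

C. A. N. Biscio and R. Waagepetersen. A general central limit theorem and a subsampling variance estimator for α-mixing point processes. *Scandinavian Journal of Statistics*, 46:1168–1190, 2019.

E. Bolthausen. On the central limit theorem for stationary mixing random fields. *Annals of Probability*, 10:1047–1050, 1982.

S. Chatterjee and A. Bose. Generalized bootstrap for estimating equations. *Annals of Statistics*, 33:414–436, 2005.

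A. Choiruddin, F. Cuevas-Pacheco, J.-F. Coeurjolly, and R. Waagepetersen. Regularized estimation for highly multivariate log Gaussian Cox processes. *Statistics and Computing*, 30:649–662, 2020.

Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and its Applications*, 13:691–696, 1968.

P. J. Diggle and B. S. Rowlingson. A conditional approach to point process modelling of elevated risk. *Journal of the Royal Statistical Society, Series A*, 157:433–440, 1994.

Y. Fan, Y. Okar, and X. Shi. Iterative distributed multinomial regression. arXiv:2412.01030, 2024.

I. Fernández-Val and M. Weidner. Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics*, 192:291–312, 2016.

S. E. Fienberg and A. Rinaldo. Maximum likelihood estimation in log-linear models. *Annals of Statistics*, 40:996–1023, 2012.

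S. J. Haberman. *The Analysis of Frequency Data*. University of Chicago Press, 1974.

S. J. Haberman. Log-linear models and frequency tables with small expected cell counts. *Annals of Statistics*, 5:1148–1169, 1977.

K. B. Hessellund, G. Xu, Y. Guan, and R. Waagepetersen. Semi-parametric multinomial logistic regression for multivariate point pattern data. CSGB Research Report No. 10, 2019. Journal version in *Journal of the American Statistical Association*, 117, 2022. Theorem numbers refer to the report.

I. T. Jensen, J.-F. Coeurjolly, and R. Waagepetersen. Semi-parametric Markov models for multi-type point patterns. arXiv:2510.11226, 2025.

H. Levene. On a matching problem arising in genetics. *Annals of Mathematical Statistics*, 20:91–94, 1949.

H. Li, B. G. Lindsay, and R. P. Waterman. Efficiency of projected score methods in rectangular array asymptotics. *Journal of the Royal Statistical Society, Series B*, 65:191–208, 2003.

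J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16:356–366, 1988.

T. Rajala, D. J. Murrell, and S. C. Olhede. Detecting multivariate interactions in spatial point patterns with Gibbs models and variable selection. *Journal of the Royal Statistical Society, Series C*, 67:1237–1273, 2018.

X. Shao. The dependent wild bootstrap. *Journal of the American Statistical Association*, 105:218–235, 2010.

A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and its Applications*, 25:790–809, 1980.
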